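# Chattering Persuasion: Infinitely Many Pools from Nearly Identical Unimodal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study a Sender who knows the distribution of the state and the distribution of Receiver's cutoff, but has maxmin preferences over what Receiver has learned about that cutoff. This is a zero-sum game in which two players choose mean-preserving contractions of their own priors and the higher draw wins. I classify its saddle points when both priors are unimodal and satisfy mild regularity conditions. With identical priors, the known solution reveals low states and turns the rest into a single uniform pool. That form is exceptional. If the priors are close enough in a smooth sense, then unless two explicit equalities hold, Sender's unique optimal distribution has infinitely many pools. They accumulate at the top of the revealed interval, and the ratio of their consecutive lengths converges to $5.2745\ldots$, a constant independent of the priors. For regular truncated normal priors that differ only by a small amount $\varepsilon$ in their location parameters, the revealed interval shrinks by an amount of order $\sqrt{|\varepsilon|}$.

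*JEL Classification:* C72, D81, D82, D83

## 1. Introduction

A city government is deciding what to publish about the benefits of a transit line. A resident supports the line if its expected benefit exceeds what he expects it to cost him. Tax records tell the government how those costs are distributed, but not how much any resident has found out about his own bill. The government wants the disclosure rule that secures the most support whatever residents have learned. How complicated must that rule be? If benefits and costs both follow bell curves, can it be described by a few cutoffs?

Two known cases suggest that it can. Sapiro-Gheiler (2021) studies a Sender who knows only Receiver's average cutoff. He represents her problem as a *mean-preserving contraction (MPC) game*, in which Sender contracts the prior over states and an adversarial Nature contracts a two-point distribution. In the cases he solves, one uniform piece and an atom are enough. He contrasts this with the game of Hwang, Kim, and Boleslavsky (2019), where the players contract the same continuous prior. With two players and a unimodal prior, that solution also has one uniform piece. The government faces a third case, in which Nature contracts a continuous prior that differs from Sender's.

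I show that in this case no finite number of pieces need suffice. All results assume that both priors are *regular*, meaning unimodal with the side conditions in Section 3.3.

Proposition 1 shows that the solution takes one of three forms. Either the priors satisfy two equalities and each player uses one pool, or one player leaves a gap where she puts no mass, or the unique solution *chatters*: it has infinitely many pools. Proposition 2 shows that when the pools accumulate at an interior point, their lengths shrink at a universal rate. Proposition 3 rules out the gap when the priors are smoothly close, so that chattering is then the rule. Proposition 4 measures how much disclosure a small asymmetry destroys. Together, the results imply that two normal priors truncated to $[0,1]$, with equal variance parameters and locations $1/2$ and $1/2+\varepsilon$, require infinitely many pools for every small $\varepsilon\neq0$.

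The reason is an alternation property. A player's density can rise only where her opponent's Bayes-plausibility constraint binds. Her own constraint can bind at two points only if her density rises between them. The two constraints must therefore take turns binding. At the top of the revealed interval both bind, so neither can be the first to bind again. Either neither does, which forces the two equalities, or both do infinitely often.

## 2. Related Literature

The model is a version of Bayesian persuasion (Kamenica and Gentzkow, 2011) with a privately informed Receiver (Kolotilin, Mylovanov, Zapechelnyuk, and Li, 2017). Hu and Weng (2021) and Dworczak and Pavan (2022) study robustness to Receiver's information about the state. Here the unknown information concerns Receiver's own payoff, as in the pricing model of Roesler and Szentes (2017). The maxmin formulation and its connection to MPC games come from Sapiro-Gheiler (2021).

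Boleslavsky and Cotton (2015) solve the two-player game with different binary priors, and Au and Kawai (2020) solve the symmetric game with finitely many states. Hwang, Kim, and Boleslavsky (2019) solve the symmetric continuous game, finding finitely many alternating intervals of disclosure and pooling.

The closest work on different continuous priors is Du, Tang, Wang, and Zhang (2024), which proves equilibrium existence, gives equilibrium conditions, and applies them to two senders. I describe that paper from memory and have not been able to compare its statements with mine line by line. Du, Fu, Qin, and Wang (2026) prove existence in a related search model. I claim no novelty for the preliminary Lemmas 1–5, which I prove for completeness using the price functions of Dworczak and Martini (2019); see also Dizdar and Kováč (2020). To my knowledge, the necessity of infinitely many pools, the universal ratio, and the square-root law are new.

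Extreme points of the set of MPCs can have countably many pools (Kleiner, Moldovanu, and Strack, 2021), so infinitely many pools can be produced by choosing a sufficiently oscillatory payoff. Here the primitives can be analytic and unimodal, and the oscillation is endogenous. In optimal control, such an accumulation of switches is called chattering, or the Fuller phenomenon (Zelikin and Borisov, 1994). Robbins (1980) found geometrically accumulating contact points under a third-order state constraint. That example suggested the present result, since the slack in each player's constraint obeys a third-order equation. The proofs use no control theory.

## 3. Model

### 3.1. Setup and Preferences

The state $\omega\sim F$ and Receiver's cutoff $\tau\sim H$ are independent and lie in $[0,1]$. Their means are $\pi$ and $r^*$. Receiver (he) chooses $a\in\{0,1\}$ and obtains $a(\omega-\tau)$, while Sender (she) obtains $a$.

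Sender commits to an experiment about $\omega$, which produces a posterior mean $q\sim G$. Independently, Receiver observes a signal about $\tau$, which produces a posterior mean $r\sim T$. He chooses $a=1$ exactly when $q>r$.

### 3.2. The Maxmin Persuasion Problem

Define the *slacks*
$$A(x)=\int_0^x(F-G),\qquad B(x)=\int_0^x(H-T).$$
The distribution $G$ is feasible, written $G\preceq F$, if $A\ge0$ and $A(1)=0$. The relation $T\preceq H$ is defined in the same way. Sender does not know Receiver's signal structure, and solves
$$v=\max_{G\preceq F}\ \min_{T\preceq H}\ \Pr(q>r).\tag{1}$$
Taking $H$ supported on $\{0,1\}$ gives the problem of Sapiro-Gheiler (2021). I instead let $H$ have a density.

Call $T$ *least favorable* if it minimizes the supremum of Sender's payoffs against it. A *saddle point* is a pair consisting of an optimal $G$ and a least favorable $T$.

Since $A(x)=\mathbb E(\omega-x)_+-\mathbb E(q-x)_+$, Jensen's inequality shows that $A(x)=0$ exactly when Sender's message almost surely reveals whether $\omega>x$. I call such an $x$ a *threshold* of Sender, and I call a connected component of $\{A>0\}$ a *pool*. Thus Receiver learns which pool contains the state, though he may also receive noisy information within it. Nature's thresholds and pools are defined from $B$.

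### 3.3. Regular Priors

A prior $F$ with mean $\pi$ is *regular* if it has a continuous density $f$ on $[0,1]$ and a mode $m_F\in(0,1)$ such that:

- $f$ is continuously differentiable on $(0,m_F)$, with $f'>0$ there;
- $f$ is strictly decreasing on $[m_F,1]$;
- $f(0)<1/(2\pi)$.

The last condition makes the binary-state solution $U[0,2\pi]$ infeasible. Examples include Beta distributions with both parameters above one, triangular distributions with an interior mode, and truncated normals centered at $1/2$. **Throughout, $F$ and $H$ are regular**, with densities $f$ and $h$.

Suppose that Sender reveals the states below $x$ and turns the rest into a uniform distribution starting at $x$. To preserve the mean, that distribution must end at
$$\zeta_F(x)=2\,\mathbb E_F[\omega\mid\omega>x]-x.$$
Lemma 3 shows that $\zeta_F$ has a unique minimizer $x_F\in(0,m_F)$. Let $z_F=\zeta_F(x_F)$. The *linearized prior* $\hat F$ equals $F$ on $[0,x_F]$ and spreads the remaining mass uniformly on $[x_F,z_F]$. It is the symmetric solution of Hwang, Kim, and Boleslavsky (2019) in this setting. Define $x_H$, $z_H$, and $\hat H$ likewise.

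## 4. The General Unimodal Setting

### 4.1. Three Forms of Solution

**Proposition 1.** *For regular $F$ and $H$, a saddle point exists and exactly one of the following holds.*

- ***Matched case.*** *$(x_F,z_F)=(x_H,z_H)$, and the unique saddle point is $(\hat F,\hat H)$.*
- ***Gap case.*** *At every saddle point there are $0\le k<\ell<z\le1$ such that one player puts no mass on $[0,k]$ and the other puts no mass on $(k,\ell]$. Both supports end at $z$, and on $(\ell,z)$ both players have nondecreasing step densities with finitely many steps.*
- ***Chattering case.*** *The saddle point is unique, and both distributions have support $[0,z]$ for some $z$. There are a point $x^*\in[0,\min\{x_F,x_H\}]$ and an infinite sequence $z>s_1>s_2>\cdots$ converging to $x^*$ such that:*
  1. *$G=F$ and $T=H$ on $[0,x^*]$;*
  2. *in $(x^*,1)$, one player's thresholds are $s_1,s_3,\ldots$ and the other's are $s_2,s_4,\ldots$;*
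  3. *on $(x^*,z)$, each player has a nondecreasing step density. It jumps only at the opponent's thresholds, and does so at each of them except possibly $s_1$.*

*The matched case holds whenever $(x_F,z_F)=(x_H,z_H)$.*

*Proof.* See Appendix A4.

The gap case resembles the truncated solutions of Sapiro-Gheiler (2021). It must occur if one prior mean is more than twice the other. Indeed, in the other two cases both cdfs are convex on $[0,z]$, so both means lie in $[z/2,z]$.

In the chattering case, uniqueness means that Sender cannot avoid the complexity by selecting another optimum. Every optimal experiment reveals which of infinitely many pools contains the state, and garbles the state within each of them.

### 4.2. A Universal Ratio

Let
$$\lambda=\frac{1+\sqrt3+\sqrt{2\sqrt3}}{2}=2.2966\ldots,$$
the root of $\lambda^4-2\lambda^3-2\lambda+1=0$ that exceeds one.

**Proposition 2.** *In the chattering case with $x^*>0$,*
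$$\frac{s_n-s_{n+1}}{s_{n+1}-s_{n+2}}\longrightarrow\lambda .$$
*Hence the ratio of the lengths of Sender's consecutive pools converges to $\lambda^2=5.2745\ldots$. If $f$ and $h$ are affine on $[x^*,s_1]$, the displayed ratio equals $\lambda$ for every $n$.*

*Proof.* See Appendix A5.

Near $x^*$ both prior densities are almost affine. On each small pool, a two-step density must reproduce the prior's mass and mean, and neighboring pools share a step. The level and slope of the prior density cancel from these conditions. What remains is a recursion for the threshold spacings alone.

## 5. The Nearly Symmetric Setting

### 5.1. Chattering Is the Rule

Fix a regular prior $F_0$. Regular priors $F_j$ *converge smoothly* to $F_0$ if $f_j\to f_0$ uniformly on $[0,1]$ and $f_j\to f_0$ in $C^1$ on some fixed neighborhood of $x_{F_0}$. In the matched case, set $x^*=x_F$.

**Proposition 3.** *Let $F_j$ and $H_j$ converge smoothly to a regular $F_0$. For all large $j$, the pair $(F_j,H_j)$ is in the chattering case unless $x_{F_j}=x_{H_j}$ and $z_{F_j}=z_{H_j}$. Moreover, $x_j^*\to x_{F_0}>0$.*

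*Proof.* See Appendix B1.

The exception is narrow. For example, if $h/f$ is strictly increasing, then $\zeta_H>\zeta_F$ everywhere, so $z_H>z_F$.

The proof uses the fact that each player could deviate to her linearized prior. This forces both slacks to be small below $x_{F_0}$. In the gap case, small slacks require closely spaced thresholds throughout an interval. That is impossible, because the spacing between thresholds grows geometrically.

### 5.2. The Loss of Disclosure

Proposition 1 shows that the revealed interval of a chattering solution is no longer than in either symmetric game. The loss can be much larger than the asymmetry that causes it. I write $\sim$ when the ratio of two quantities tends to one.

**Proposition 4.** *Let $F_j$ and $H_j$ converge smoothly to a regular $F_0$. Suppose that $z_{F_j}\ne z_{H_j}$ and $(x_{F_j}-x_{H_j})^2=o(|z_{F_j}-z_{H_j}|)$. Then*
$$x_{F_j}-x_j^*\ \sim\ \sqrt{\frac{9+5\sqrt3}{6}\cdot\frac{f_0(x_{F_0})}{f_0'(x_{F_0})}\cdot|z_{H_j}-z_{F_j}|}.$$

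**Corollary 1.** *Let $F$ and $H$ be the truncations to $[0,1]$ of $N(\mu,\sigma^2)$ and $N(\mu+\varepsilon,\sigma^2)$, with $F$ regular. For every sufficiently small $\varepsilon\ne0$, Sender's unique optimal distribution has infinitely many pools. As $\varepsilon\to0$,*
$$x_F-x^*\ \sim\ \sqrt{\frac{9+5\sqrt3}{3}\cdot\frac{\operatorname{Var}_F(\omega\mid\omega>x_F)}{\mu-x_F}\cdot|\varepsilon|}.$$

*Proof.* See Appendix B2 for both results.

### 5.3. An Example

The asymmetry need not be tiny. Let $F$ and $H$ be triangular with modes $0.5$ and $0.6$, so that $\pi=0.5$ and $r^*\approx0.533$. If $H$ equaled $F$, Sender would reveal all states below $0.405$. Instead she reveals only those below $x^*\approx0.202$, and her pools are approximately
$$(0.452,\,1),\quad(0.249,\,0.452),\quad(0.211,\,0.249),\quad\ldots$$
The highest steps of the two densities are shown below. Appendix C gives the computation.

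| Posterior means | Sender's density | Nature's density |
|---|---|---|
| $(0.452,\,0.823)$ | 1.60 | 1.90 |
| $(0.311,\,0.452)$ | 1.60 | 0.96 |
| $(0.249,\,0.311)$ | 0.96 | 0.96 |
| $(0.223,\,0.249)$ | 0.96 | 0.73 |
| $(0.211,\,0.223)$ | 0.84 | 0.73 |

## 6. Extension to Competitive Persuasion

Suppose that two firms with independent qualities drawn from $F$ and $H$ simultaneously choose experiments, and a buyer selects the firm with the higher posterior mean. By Lemma 1, the payoff that a strategy guarantees does not depend on how ties are broken. The Nash equilibria of this constant-sum game are therefore exactly the saddle points of (1), and all of the results above apply to them. In particular, for two firms with regular priors, the finite structure of the symmetric equilibrium is not robust to small differences between the firms.

## 7. Conclusion

Linearizing the prior remains the right idea when Nature faces an integral constraint of its own, but the number of linear pieces can be infinite. For regular priors that are smoothly close, it is infinite unless two equalities hold, and the pieces shrink at a rate that does not depend on the priors.

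I have not given a closed-form boundary between the gap and chattering cases, and I make no uniqueness claim in the gap case. Multimodal priors and games with more than two players also lie outside these results.

## Appendix A: Omitted Proofs for Sections 3 and 4

### A1: Saddle Points and Prices

I use two published results.

**Minimax theorem** (Fan, 1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If a real function on $X\times Y$ is affine in each argument and upper semicontinuous on $X$, then its $\max_X\inf_Y$ equals its $\inf_Y\max_X$.

**Increasing convex order** (Shaked and Shanthikumar, 2007, Section 4.A). The following are equivalent, and I write $G\le_{\rm icx}F$ when they hold:

- $\int p\,dG\le\int p\,dF$ for all continuous nondecreasing convex $p$;
- $\int_u^1G^{-1}\le\int_u^1F^{-1}$ for all $u\in[0,1]$;
- some $G'\preceq F$ first-order stochastically dominates $G$.

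I also use two elementary facts about any $G\preceq F$. First, a zero of $A$ is a minimum, so comparing one-sided derivatives gives
$$A(x)=0\quad\Longrightarrow\quad G(x-)=G(x)=F(x).\tag{2}$$
In particular, $G$ has no atom at $0$ or $1$. Second, let $p$ be nondecreasing, convex, and $F$-integrable on $[0,1)$. Writing $p$ as a constant plus a mixture of the functions $(x-s)_+$ gives
$$\int p\,dF-\int p\,dG=\int_{(0,1)}A\,dp'.\tag{3}$$
The same facts hold for $T\preceq H$.

Let $U^>(G,T)=\Pr(q>r)$ and $U^\ge(G,T)=\Pr(q\ge r)$. The feasible sets are weakly compact, $U^>$ is lower semicontinuous, and $U^\ge$ is upper semicontinuous.

**Lemma 1.** *For each feasible $G$, $\min_TU^>=\inf_TU^\ge$. For each feasible $T$, $\max_GU^\ge=\sup_GU^>$. A saddle point exists, and $0<v<1$. At every saddle point, ties have probability zero and*
$$\int T\,dG=\max_{G'\preceq F}\int T\,dG'=v,\qquad\int G\,dT=\max_{T'\preceq H}\int G\,dT'=1-v.$$

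*Proof.* Fix $T\preceq H$ and $\varepsilon\in(0,1)$. The function $M(u)=(1-u)^{-1}\int_u^1H^{-1}$, with $M(1)=1$, is continuous and strictly increasing. Hence
$$\delta=\min_{u\in[\varepsilon,1]}\,[M(u)-M(u-\varepsilon)]>0.$$
Define a quantile function by $Q(u)=0$ for $u\le\varepsilon$ and $Q(u)=T^{-1}(u-\varepsilon)+\delta$ otherwise. For $u\ge\varepsilon$, the average of $Q$ on $[u,1]$ is at most $M(u-\varepsilon)+\delta\le M(u)$. So the law of $Q$ lies below $H$ in increasing convex order, and it is dominated by some $T'\preceq H$. Then $U^\ge(G,T')\le U^>(G,T)+\varepsilon$ for every $G$. This proves the first claim, and the second is symmetric.

The minimax theorem now gives
$$v=\max_G\inf_TU^\ge=\inf_T\max_GU^\ge=\min_T\sup_GU^>,$$
where the last minimum is attained by lower semicontinuity. Thus an optimal $G$ and a least favorable $T$ exist. They satisfy $U^\ge(G',T)\le v\le U^>(G,T')$ for all feasible $G'$ and $T'$, which gives the displayed equalities and the absence of ties.

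Finally, full disclosure wins with positive probability against any feasible opponent. So $0<v<1$. ∎

The players' roles are now symmetric, and each statement below has a mirror image.

**Lemma 2.** *For each least favorable $T$ there is a nondecreasing convex $p\ge T$ on $[0,1)$ with $\int p\,dF=v$. For every optimal $G$, this function equals $T$ on $\operatorname{supp}G\cap[0,1)$ and is affine on each pool of $G$.*

*Proof.* Apply the minimax theorem to $\int(T-p)\,dG'+\int p\,dF$, where $G'$ ranges over all distributions on $[0,1]$ and $p$ over continuous nondecreasing convex functions. One side equals $\max\{\int T\,dG':G'\le_{\rm icx}F\}$, which is $v$ because $T$ is nondecreasing. After absorbing a constant into $p$, the other side equals $\inf\{\int p\,dF:p\ge T\}$.

A minimizing sequence satisfies $0\le p_n(x)\le(1-F(x))^{-1}\int p_n\,dF$. A subsequence therefore converges pointwise on $[0,1)$ to a nondecreasing convex, and hence continuous, function $p\ge T$. By Fatou's lemma and (3),
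$$v=\int T\,dG\le\int p\,dG\le\int p\,dF\le v.$$
Thus $\int A\,dp'=0$, and $p=T$ holds $G$-almost everywhere. The set $\{p=T\}$ is closed in $[0,1)$, since $p-T$ is nonnegative and lower semicontinuous. ∎

### A2: Linearized Priors

Let $C_F(x)=\int_x^1(1-F)$ and $\psi_F=2fC_F-(1-F)^2$. Direct calculation gives
$$\zeta_F(x)=x+\frac{2C_F(x)}{1-F(x)},\qquad\zeta_F'=\frac{\psi_F}{(1-F)^2},\qquad d\psi_F=2C_F\,df.\tag{4}$$

**Lemma 3.** *There is $x_F\in(0,m_F)$ such that $\psi_F<0$ on $[0,x_F)$ and $\psi_F>0$ on $(x_F,1)$. It uniquely minimizes $\zeta_F$, and $z_F<1$. The distribution $\hat F$ is feasible, has density $f(x_F)$ on $(x_F,z_F)$, and has the single pool $(x_F,1)$.*

*Proof.* By (4), $\psi_F$ strictly increases up to $m_F$ and strictly decreases afterward. Also $\psi_F(0)=2\pi f(0)-1<0$ and $\psi_F(1)=0$. This gives the sign pattern and the minimizer. Since $\zeta_F(1-)=1$, it follows that $z_F<1$.

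The equation $\psi_F(x_F)=0$ says that the uniform density equals $f(x_F)$. The function $F-\hat F$ is positive on $(x_F,m_F]$, concave on $[m_F,z_F]$, and negative on $[z_F,1)$. It therefore changes sign once. It also integrates to zero, so the slack is positive on $(x_F,1)$. ∎

**Lemma 4.** *Let feasible $G$ and $T$ have common support $[0,z]$ and bounded nondecreasing densities $g$ and $t$ there. If $\int_{(0,z)}A\,dt=\int_{(0,z)}B\,dg=0$, then $(G,T)$ is a saddle point.*

*Proof.* Continue $T$ beyond $z$ with slope $t(z-)$ to obtain a convex $p\ge T$. By (3), every $G'\preceq F$ satisfies
$$\int T\,dG'\le\int p\,dF=\int p\,dG=\int T\,dG.$$
The same argument applies to Nature. ∎

### A3: The Shape of a Saddle Point

**Lemma 5.** *At every saddle point there are $0\le\ell<z\le1$ with the following properties.*

1. *On $[\ell,z]$, both cdfs are continuous, strictly increasing, and convex, and $G(z)=T(z)=1$.*
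2. *In $(\ell,z)$, $G$ is locally affine wherever $B>0$, and $T$ is locally affine wherever $A>0$.*
3. *If $\ell>0$, then after possibly exchanging the players, there is $k\in[0,\ell)$ such that $T(k)=0$, $G$ is constant on $[k,\ell]$, and $B(\ell)=0<A(\ell)$.*

*Proof.* Take $p\ge T$ and $\tilde p\ge G$ from Lemma 2 and its mirror image. Neither is constant, because $0<v<1$ and $G(1-)=T(1-)=1$. Let $[0,k]$ and $[0,\ell]$ be the sets on which $p$ and $\tilde p$, respectively, attain their minima. Exchange the players if necessary so that $k\le\ell$.

If $k>0$, then $p$ is not affine near $k$. So $A(k)=0$ in all cases, and likewise $B(\ell)=0$.

For $y\in\operatorname{supp}G\cap(k,1)$,
$$T(x)\le p(x)<p(y)=T(y)\quad\text{for all }x<y.\tag{5}$$
Hence $y\in\operatorname{supp}T$. Suppose that $G$ had an atom at such a $y$. Then $T$ would be continuous at $y$, since there are no ties. By (5), points of $\operatorname{supp}T$ would increase to $y$. At those points $G=\tilde p$, so $G(y-)=\tilde p(y)\ge G(y)$, a contradiction. Thus $G$ has no atoms above $k$. The mirror statements hold for $T$ above $\ell$.

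The two supports therefore coincide in $(\ell,1)$, and neither distribution has atoms there. This common set is nonempty, because $T(\ell)=H(\ell)<1$. Let $z$ be its supremum. A gap in $(\ell,z)$ would violate (5) at its right endpoint. So $G=\tilde p$ and $T=p$ on $[\ell,z)$, which proves (1) and (2) of the lemma.

Now let $\ell>0$. Every point of $\operatorname{supp}G\cap(k,\ell]$ lies in $\operatorname{supp}T$, so $G$ takes the single value $\tilde p(0)$ at all such points. As $G$ has no atoms there, it is constant on $[k,\ell]$, with value $F(k)$.

Suppose that $T(k)>0$. Then $k>0$ and $G(k)>0$, so the event $\{q,r\le k\}$ has positive probability. On $\operatorname{supp}G\cap[0,k]$ we have $T=p(0)\ge T(k)$, so $r\le q$ almost surely on this event. Symmetrically, $q\le r$. This contradicts the absence of ties.

Thus $T(k)=0<H(\ell)=T(\ell)$, which gives $k<\ell$. Finally, $A(\ell)=\int_k^\ell(F-F(k))>0$. ∎

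### A4: Alternating Thresholds

Fix a saddle point. Let $Z_A$ and $Z_B$ be the zero sets of $A$ and $B$ in $[\ell,z)$, and let $Z=Z_A\cup Z_B$. Let $g$ and $t$ be the right derivatives of $G$ and $T$ on $[\ell,z)$, and write $A''=f-g$ and $B''=h-t$. At every point of $Z_A$ we have $A'=0$ and $A''\ge0$. The same holds for $B$ on $Z_B$.

**Lemma 6.** *If $x<y$ lie in $Z_A$, then $x<m_F$ and $G$ is not affine on $[x,y]$. Consequently $(x,y)$ contains a point of $Z_B$. The mirror statement also holds.*

*Proof.* By (2), $\int_x^y(f-g)=0$. If $x\ge m_F$, then $f-g$ is strictly decreasing on $[x,y]$ and nonnegative at $y$, so the integral is positive.

If $G$ is affine on $[x,y]$, its slope is at most $\min\{f(x),f(y)\}$. Strict unimodality then makes $f-g$ positive on $(x,y)$, again a contradiction. The last claim follows from Lemma 5(2). ∎

**Lemma 7.** *If $\ell>0$, then $Z$ is finite and $Z_A\cap Z_B=\emptyset$. If $\ell=0$, then $Z_A\cap Z_B=[0,x^*]$ for some $x^*<z$, and $Z$ has no accumulation point in $(x^*,z]$.*

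*Proof.* Let $m=\min\{m_F,m_H\}$, and label the players so that $\ell\in Z_B$. By Lemma 6, any accumulation point $y$ of $Z$ is an accumulation point of both $Z_A$ and $Z_B$, and satisfies $y\le m$. Then $G(y)=F(y)<1$, so $y<z$ and $y\in Z_A\cap Z_B$.

Conversely, let $y>\ell$ lie in $Z_A\cap Z_B$. By Lemma 6, the nonempty set $Z\cap[\ell,y)$ has no largest element. It therefore accumulates at $y$, and so $y\le m$.

Consider the right-continuous function of bounded variation
$$E=A''B+AB''-A'B'$$
on $[\ell,y]$. Lemma 5(2) gives $B\,dg=A\,dt=0$, so
$$dE=B\,(df-dg)+A\,(dh-dt)=(Bf'+Ah')\,dx.$$
Now $E(y)=0$, while $E(\ell)=A(\ell)B''(\ell)\ge0$. Since $f'$ and $h'$ are positive on $(\ell,y)$, both slacks must vanish on $[\ell,y]$.

If $\ell>0$, this contradicts $A(\ell)>0$. There are then no common zeros and no accumulation points, so $Z$ is finite. If $\ell=0$, the common zeros form an interval $[0,x^*]$, which contains every accumulation point. ∎

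**Proof of Proposition 1.** Existence is Lemma 1. A saddle point with $\ell>0$ has the gap form by Lemmas 5 and 7.

Consider a saddle point with $\ell=0$. Then $G=F$ and $T=H$ on $[0,x^*]$. If $x^*>0$, convexity gives $g\ge f(x^*)$ on $[x^*,z)$, so
$$C_F(x^*)=\int_{x^*}^1(1-G)\le\frac{(1-F(x^*))^2}{2f(x^*)}.\tag{6}$$
Hence $\psi_F(x^*)\le0$ and $x^*\le x_F$. Likewise $x^*\le x_H$.

*Suppose that $Z\cap(x^*,z)$ is empty.* Both cdfs are then affine on $[x^*,z]$. If $x^*=0$, then $1/(2\pi)=g(0)\le f(0)$, contrary to regularity. So $x^*>0$, and $A''(x^*)\ge0$ forces $g=f(x^*)$ on $[x^*,z)$. Thus (6) holds with equality, which gives $(x^*,z)=(x_F,z_F)$ and $G=\hat F$. Symmetrically, $(x^*,z)=(x_H,z_H)$ and $T=\hat H$. This is the matched form.

*Suppose instead that $Z\cap(x^*,z)$ is nonempty.* Since $x^*$ belongs to both zero sets, Lemma 6 shows that this set has no smallest element. By Lemma 7, it is a sequence $s_1>s_2>\cdots$ converging to $x^*$. Lemma 6 shows that its terms alternate between $Z_A$ and $Z_B$. Applied to $s_{n+1}<s_{n-1}$, the same lemma shows that the appropriate density jumps at $s_n$ for each $n\ge2$. There are no thresholds in $[z,1)$, where $A=C_F$ and $B=C_H$. This is the chattering form.

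*A saddle point with $\ell=0$ is unique.* Let $K$ be the set of points of $(0,z)$ near which $T$ is not affine. It contains $(0,x^*)$, and in both forms it accumulates at $0$. Let $\tilde G$ be any optimal distribution. The function $p$ of Lemma 2 equals $T$ on $[0,z)$, so every point of $K$ is a threshold of $\tilde G$. By (2), $\tilde G=F$ on $K\cup[0,x^*]$.

Apply Lemma 5 to $(\tilde G,T)$. Because $T$ is strictly increasing on its support $[0,z]$, part (3) could apply only if $\tilde G$ vanished near $0$, which has just been excluded. So $\tilde G$ is continuous on $[0,z]$ and locally affine off $Z_B$.

Cut $(x^*,z)$ at the points of $K$. On each resulting interval $T$ is affine, so by Lemma 6 the interval contains at most one point of $Z_B$. Thus $G-\tilde G$ is piecewise affine there, with at most one kink. It vanishes at both endpoints. It also integrates to zero, because the two slacks agree at the endpoints. Hence it is identically zero, and $\tilde G=G$. Uniqueness of $T$ is symmetric.

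Finally, if $(x_F,z_F)=(x_H,z_H)$, Lemmas 3 and 4 show that $(\hat F,\hat H)$ is a saddle point. It has no gap, so it has $\ell=0$ and is unique. ∎

### A5: The Spacing of Thresholds

Call an interval *$\eta$-flat* if $f$ and $h$ are $C^1$ on it and there are constants $c_F,c_H>0$ such that $|f'-c_F|\le\eta c_F$ and $|h'-c_H|\le\eta c_H$ throughout it. Define
$$P(\rho)=(1+\rho)(\rho-2),\qquad R(\rho)=(1+1/\rho)(2-1/\rho).$$

**Lemma 8.** *Let $y_0<y_1<y_2$ be consecutive points of $Z$ in an $\eta$-flat interval, with $y_0,y_2\in Z_A$. Put $d=y_1-y_0$, $e=y_2-y_1$, and $\rho=e/d$. There are $\theta,\theta'\in[-1,1]$ such that*
$$A''(y_0)=\frac{c_Fd}{6}\Big[P(\rho)+3\theta\eta(1+\rho)^2\Big],\qquad A''(y_2)=\frac{c_Fe}{6}\Big[R(\rho)+3\theta'\eta(1+1/\rho)^2\Big].$$
*If $\eta\le1/15$, then $\rho\ge\max\{3/2,\,2-9\eta\}$. The mirror statement also holds.*

*Proof.* On $[y_0,y_2]$, the density $g$ changes only at $y_1$, and $A=A'=0$ at both endpoints. For any quadratic $\varphi$ with $\varphi(y_1)=0$, integration by parts therefore gives
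$$\int_{y_0}^{y_2}\varphi f'=\varphi(y_2)A''(y_2)-\varphi(y_0)A''(y_0).$$
Let $D=d+e$. For $\varphi(x)=(x-y_1)(y_2-x)$, the right side is $dD\,A''(y_0)$, and $\int\varphi=D^2(e-2d)/6$. For $\varphi(x)=(x-y_1)(x-y_0)$, the right side is $eD\,A''(y_2)$, and $\int\varphi=D^2(2e-d)/6$.

In both cases $\int|\varphi|\le D^3/2$. Replacing $f'$ by $c_F$ thus changes the left side by at most $\eta c_FD^3/2$, which yields the two formulas. Since $A''(y_0)\ge0$, the first formula implies $\rho\ge(2-3\eta)/(1+3\eta)$, and the bounds follow. ∎

In the chattering case, let $d_n=s_n-s_{n+1}$ and $\rho_n=d_n/d_{n+1}$.

**Lemma 9.** *There is an absolute constant $K_0$ with the following property. If $[x^*,s_N]$ is $\eta$-flat and $\eta\le1/15$, then $|\rho_n-\lambda|\le K_0\eta$ for all $n\ge N$.*

*Proof.* The point $s_{n+2}$ separates two pools of the same player. Lemma 8 computes the second derivative of that player's slack at $s_{n+2}$ from each pool. Equating the two expressions gives
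$$\rho_{n+1}\Big[P(\rho_n)+3\theta\eta(1+\rho_n)^2\Big]=R(\rho_{n+2})+3\theta'\eta(1+1/\rho_{n+2})^2.\tag{7}$$
All the ratios are at least $3/2$, and $R\le9/4$. So the right side is less than $3$, and the bracket on the left is less than $2$. That bracket would be at least $5$ if $\rho_n\ge4$. Hence $\rho_n<4$.

Put $\bar\rho_n=\max\{\rho_n,2\}\in[2,4]$, which is within $9\eta$ of $\rho_n$. With an absolute implied constant, (7) becomes
$$P(\bar\rho_n)=\frac{R(\bar\rho_{n+2})}{\bar\rho_{n+1}}+O(\eta).$$
The quartic defining $\lambda$ is equivalent to $P(\lambda)=R(\lambda)/\lambda$. On $[2,4]$ we have $P'\ge3$, $|R'|\le1/4$, and $0<R\le9/4$. Subtracting the two equations gives
$$3|\bar\rho_n-\lambda|\le\tfrac9{16}|\bar\rho_{n+1}-\lambda|+\tfrac18|\bar\rho_{n+2}-\lambda|+O(\eta).$$
Taking the supremum over $n\ge N$ proves the claim. ∎

**Proof of Proposition 2.** Lemma 6 gives $x^*<\min\{m_F,m_H\}$. If $x^*>0$, then $f'$ and $h'$ are continuous and positive at $x^*$. So for each $\eta>0$, the interval $[x^*,s_N]$ is $\eta$-flat for large $N$, and Lemma 9 gives $\rho_n\to\lambda$.

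Apart from the highest one, Sender's pools have lengths $d_n+d_{n+1}$ for $n$ of one parity. Their consecutive ratios therefore tend to $\lambda^2$. In the affine case, apply Lemma 9 with $N=1$ and $\eta=0$. ∎

## Appendix B: Omitted Proofs for Section 5

### B1: Ruling Out the Gap

Let $p_F$ equal $F$ on $[0,x_F]$ and continue along the tangent at $x_F$. This function is convex, and $\hat F=\min\{p_F,1\}$. By (3), $\int p_F\,dF=\int\hat F\,d\hat F=1/2$. Define $p_H$ likewise.

**Lemma 10.** *At every saddle point,*
$$\int_0^{x_H}Ah'+\int_0^{x_F}Bf'\ \le\ \Delta(F,H):=\int p_H\,dF+\int p_F\,dH-1.$$

*Proof.* Nature can choose $\hat H$, so (3) gives
$$v\le\int p_H\,dG=\int p_H\,dF-\int_0^{x_H}Ah'.$$
Sender can choose $\hat F$, so likewise $1-v\le\int p_F\,dH-\int_0^{x_F}Bf'$. Add the two inequalities. ∎

**Proof of Proposition 3.** I omit the index $j$. Both $\psi_F$ and $\psi_H$ converge uniformly to $\psi_{F_0}$. By Lemma 3, $x_F$ and $x_H$ converge to $x_{F_0}$. Hence $p_F$ and $p_H$ converge uniformly to $p_{F_0}$, and $\Delta\to0$.

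Let $c=f_0'(x_{F_0})>0$. Fix a nondegenerate interval $J=[\alpha,\alpha+w]\subset(0,x_{F_0})$. Choose it close enough to $x_{F_0}$ that, for large $j$, it is $1/15$-flat with $c_F=c_H=c$. For large $j$ it also lies below $x_F$ and $x_H$.

Suppose that a saddle point has $\ell>0$, or has $\ell=0$ and $x^*<\alpha$. Then $Z\cap J$ is finite and its points alternate. Cut $J$ at these points, at $z$, and, if $\ell>0$, at $k$. Let $M$ be the length of the longest piece.

The pieces with both endpoints in $Z$ are consecutive. By Lemma 8, each is at least $3/2$ times as long as the one before it, so their total length is at most $3M$. There are at most four other pieces. Thus $M\ge w/7$.

By Lemma 5, at least one cdf is affine in the interior of each piece. Suppose that this cdf is $G$ on a longest piece $[b,b+M]$; the other case is symmetric. Then $A'''=f'\ge14c/15$ there. The two-point Radau quadrature formula gives, for some $\xi$ in the piece,
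$$\int_b^{b+M}A=\frac M4A(b)+\frac{3M}4A\Big(b+\frac{2M}3\Big)+\frac{M^4}{216}A'''(\xi)\ \ge\ \frac{14c}{15}\cdot\frac{M^4}{216}.$$
Lemma 10 now implies
$$\Delta\ge\frac1{216}\Big(\frac{14c}{15}\Big)^2\Big(\frac w7\Big)^4,$$
which fails for large $j$.

So eventually $\ell=0$ and $x^*\ge\alpha$. Since $\alpha$ can be arbitrarily close to $x_{F_0}$ and $x^*\le x_F$, it follows that $x^*\to x_{F_0}$. Proposition 1 completes the proof. ∎

### B2: The Square-Root Law

Let $\kappa=(3-\sqrt3)/6$ and $\nu=1/\lambda$. The relation $\nu^2=(1+\sqrt3)\nu-1$ gives
$$\frac{(1-\nu)R(\lambda)}6=\kappa,\qquad\kappa\nu(1-\nu)+\frac{(1-\nu)^2}2=\kappa,\qquad\frac{\kappa\nu(1-\nu)^2}2+\frac{(1-\nu)^3}6=\frac{2-\sqrt3}6.\tag{8}$$

**Proof of Proposition 4.** By Proposition 3, the solution chatters for large $j$. I again omit $j$, and write $c=f_0'(x_{F_0})$, $\phi=f_0(x_{F_0})$, and $L=s_1-x^*$.

*Step 1: $L\to0$.* The cdf $G$ equals $F$ below $x^*$. Above $x^*$ it satisfies
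$$G(x)\ge\min\{1,\ F(x^*)+f(x^*)(x-x^*)\}.$$
This lower bound on $G$ converges uniformly to $\hat F_0$, and the mean of $G$ converges to the mean of $\hat F_0$. Hence $G\to\hat F_0$ in $L^1$, and $\limsup z\le z_{F_0}<1$. The same holds for $T$.

Both slacks therefore converge uniformly to the slack of $\hat F_0$, which is positive on $(x_{F_0},1)$. One of them vanishes at $s_1\in(x^*,z)$, so $s_1\to x_{F_0}$.

*Step 2: the slacks at $s_1$.* Suppose that $s_1$ is Sender's threshold. The interval $[x^*,s_1]$ is $o(1)$-flat with both constants equal to $c$. By Lemma 9, $\rho_n\to\lambda$ uniformly in $n$. Since $L=\sum_n d_n$, we have $d_1\sim(1-\nu)L$ and $d_2\sim\nu(1-\nu)L$. Lemma 8 and (8) give
$$A''(s_1)\sim\kappa cL,\qquad B''(s_2)\sim\kappa\nu cL.$$
Integrating $B'''=h'$ from $s_2$ to $s_1$ and using (8) again gives
$$B'(s_1)\sim\kappa cL^2,\qquad B(s_1)\sim\tfrac{2-\sqrt3}{6}\,cL^3.\tag{9}$$

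*Step 3: matching the tops of the supports.* Both distributions are uniform on $[s_1,z]$. Since $A=A'=0$ at $s_1$,
$$z=\zeta_F(s_1),\qquad g(s_1)=\frac{(1-F(s_1))^2}{2C_F(s_1)}.$$
The second equality says that $\psi_F(s_1)=2C_F(s_1)A''(s_1)$. By (4), also $\psi_F(s_1)=\int_{x_F}^{s_1}2C_Ff'$. Therefore
$$s_1-x_F\sim\kappa L.\tag{10}$$

At $x_F$ we have $2C_F/(1-F)^2=1/f$, and likewise for $H$. So (4) implies, for $x\to x_{F_0}$,
$$\zeta_F(x)=z_F+\Big(\frac c{2\phi}+o(1)\Big)(x-x_F)^2,\tag{11}$$
and the same expansion holds for $H$. Uniformity of $T$ on $[s_1,z]$, together with (9), gives
$$z=s_1+\frac{2\,[C_H(s_1)-B(s_1)]}{1-H(s_1)+B'(s_1)}=\zeta_H(s_1)-\frac{\kappa c}\phi L^2+o(L^2).\tag{12}$$

Put $\delta=x_F-x_H$. Equating (12) with $z=\zeta_F(s_1)$, and using (10) and (11), yields
$$z_H-z_F=\frac c\phi\Big(\kappa L^2-\kappa L\delta-\frac{\delta^2}2\Big)+o(L^2+\delta^2).$$
In particular, $|z_H-z_F|=O(L^2+\delta^2)$. The hypothesis $\delta^2=o(|z_H-z_F|)$ then forces $\delta=o(L)$. Hence $|z_H-z_F|\sim\kappa cL^2/\phi$. By (10), $x_F-x^*\sim(1-\kappa)L$. The claim follows from $(1-\kappa)^2/\kappa=(9+5\sqrt3)/6$.

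Along any subsequence where $s_1$ is Nature's threshold, exchanging the players gives the same formula for $x_H-x^*$. Since $\delta=o(L)$, it also holds for $x_F-x^*$. ∎

**Proof of Corollary 1.** For small $\varepsilon$, the prior $H$ is regular, and it converges smoothly to $F$ as $\varepsilon\to0$. Since $\psi_F'(x_F)>0$, the implicit function theorem makes $x_H$ a $C^1$ function of $\varepsilon$. So $x_H-x_F=O(\varepsilon)$. By the envelope theorem,
$$\frac{dz_H}{d\varepsilon}\Big|_{\varepsilon=0}=2\,\frac{\partial}{\partial\mu}\mathbb E[\omega\mid\omega>x]\Big|_{x=x_F}=\frac{2\operatorname{Var}_F(\omega\mid\omega>x_F)}{\sigma^2}>0.$$
Propositions 3 and 4 therefore apply along every nonzero sequence $\varepsilon\to0$. Substituting $f(x_F)/f'(x_F)=\sigma^2/(\mu-x_F)$ gives the formula. ∎

## Appendix C: Computing the Triangular Example

Below their modes, the densities in Section 5.3 are $f(x)=c_Fx$ and $h(x)=c_Hx$, with $c_F=4$ and $c_H=10/3$. Given a trial value $s\in[0.4518,0.4520]$, set
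$$z=\zeta_F(s),\qquad L=\frac{\psi_F(s)}{2\kappa c_FC_F(s)},\qquad x^*=s-L,\qquad s_n=x^*+L\lambda^{1-n}\quad(n\ge1),$$
and write $s_0=z$.

Let $G=F$ and $T=H$ on $[0,x^*]$. On $(s_{n+1},s_{n-1})$, let
$$g=f(s_n)-\kappa c_F(s_n-x^*)\quad(n\text{ odd}),\qquad t=h(s_n)-\kappa c_H(s_n-x^*)\quad(n\text{ even}).$$
Spread Nature's remaining mass uniformly on $[s,z]$.

By (8), these densities satisfy both identities of Lemma 8 with $\eta=0$. The derivatives of the two quadratics in that proof span the affine functions. So those identities say that each pool $(s_{n+2},s_n)$ preserves the prior's mass and mean. On such a pool the second derivative of the slack has sign pattern $(+,-,+)$, so the slack is positive.

The choices of $z$ and $L$ give $G$ total mass one and mean $\pi$. The mean of $T$ is $r^*$ exactly when
$$s+\frac{2\,\big[C_H(s)-\tfrac{2-\sqrt3}6c_HL^3\big]}{1-H(s)+\kappa c_HL^2}-z=0.$$
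The left side is approximately $1.0\times10^{-4}$ at $s=0.4518$ and $-2.6\times10^{-4}$ at $s=0.4520$. It therefore has a root between these values, at which $L\approx0.250$, $x^*\approx0.202$, and $z\approx0.823$.

It remains to check feasibility above $s$. The function $F-G$ is positive on $(s,0.5]$, and $H-T$ exceeds $0.02$ on $[s,0.6]$. Each is concave from the corresponding mode to $z$, and negative on $[z,1)$. Each thus changes sign once, so both slacks are positive on $(s,1)$.

Nature's density rises from about $0.96$ to $1.90$ at $s$, so both densities are nondecreasing. Each rises only at the opponent's thresholds. Lemma 4 shows that the pair is a saddle point, and Proposition 1 shows that it is the only one.
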